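\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\halmos}{\hfill$\Box$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Exact Recovery of Deep ReLU Networks by Weight Decay:\\
Upper and Lower Bounds on the Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
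\maketitle

\begin{abstract}
Interpolation with weight decay selects, among the ReLU networks of all widths
that fit the data, one with the smallest sum of squared weights.
For two layers this is a group LASSO problem, and conditions are known under
which it returns the ``teacher'' network that generated the data.
For three or more layers that convex structure is lost, and no comparable
result appears to be known.
We prove exact recovery at every depth $L$, for an open set of teachers of
width $k$ with nearly orthogonal layers, with no restriction on the width of
the trained network.
Up to factors polynomial in $k$, $L$ and the conditioning of the problem,
$(e^2k)^L$ Gaussian samples are sufficient and $(ck/\log k)^L$ are necessary.
For well-conditioned problems the sample complexity is therefore
$k^{(1+o(1))L}$, although the teacher has only $Lk^2$ weights.
If the operator norms of the layers are also constrained, polynomially many
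samples suffice.
\end{abstract}

\section{Introduction}\label{sec:intro}

A sufficiently wide ReLU network can fit a finite data set in infinitely many
ways, and the choice among them is usually made by weight decay.
Suppose the labels are produced by a narrow network $f^*$, called the teacher.
The limiting form of training with a small weight decay is the problem
\begin{equation}\label{eq:P}
\min_W \ \sum_{\ell=1}^L \|W_\ell\|_F^2 \quad \mbox{s.t.} \quad
f_W(x_i) = f^*(x_i), \ i = 1,\ldots,n ,
\end{equation}
where $f_W$, the student, has $L$ layers of arbitrary widths.
As in compressed sensing, one would like to know whether the solution is
\emph{exactly} the teacher once $n$ is large enough, and how large $n$ must be.

For $L=2$, problem \eqref{eq:P} is equivalent to a constrained group LASSO
\cite{PE20}, so that convex duality applies.
Akiyama and Suzuki \cite{AS21} show that a teacher with orthogonal neurons and
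positive output weights is identified from polynomially many samples as the
regularization tends to zero.
Wang, Hua, Cand\`es and Pilanci \cite{WHCP22} give isometry conditions for
exact recovery, and locate phase transitions for simple planted models.
Dual certificates for infinitely wide shallow networks are studied further
in \cite{DBC26}.

Much less is known when $L \geq 3$.
The bound of Golowich, Rakhlin and Shamir \cite{GRS18} implies that the test
error of each output of an interpolating network is at most of order
\begin{equation}\label{eq:GRS}
\Big( \prod_{\ell=1}^L \|W_\ell\|_F \Big) \sqrt{ L \, \E|x|^2 / n } ,
\end{equation}
which is positive for every $n$.
Weight decay in deep networks is known to favor low rank
\cite{JGHG22,Jacot23,TVS23}, and Jacot \cite{Jacot23} shows that on a fixed
data set a very deep network underestimates the rank of the target.
Results on the identifiability of deep networks either assume access to the
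whole function \cite{PL20,RK20}, or are local and fix the widths
\cite{BMB22,SG23}.

This leaves open whether \eqref{eq:P} can exactly recover a teacher with
several nonlinear layers from finitely many samples.
We know of no earlier result of this kind.
We show that it can, at every depth, when three conditions hold:
\begin{enumerate}
\item The layers of the teacher are $k \times k$ matrices that are close to
orthogonal.
\item Certain activation patterns, with at most two inactive neurons each,
have positive probability.
\item The neurons are in general position.
\end{enumerate}
We also determine the exponent of the sample complexity.
The exponential dependence on depth is needed only to exclude students with a
layer of large operator norm, and it disappears if such students are
forbidden.

The proof uses no dual certificate.
It compares the error in the student's Jacobian at a few points with the total
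weight of the student's misplaced neurons.
Optimality bounds the second quantity by a multiple of the first, and the data
bound the first by a small multiple of the second, so both vanish.
This way of combining two inequalities is familiar from compressed sensing
\cite{Candes08,AV17}.

\section{Preliminaries}\label{sec:prelim}

Fix integers $k, L \geq 3$, and let $\sigma(t) = \max\{t,0\}$ act
componentwise.
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm,
$\I$ for an indicator, and $A^+ = (A^TA)^{-1}A^T$ when $A$ has full column
rank.
The letters $C$ and $c$ denote positive absolute constants.

A \textbf{network} is a list $W = (W_1,\ldots,W_L)$ with
$W_\ell \in \R^{m_\ell \times m_{\ell-1}}$ and $m_0 = m_L = k$.
The hidden widths are finite but arbitrary.
Put
\[
h_0(x) = x, \quad z_\ell = W_\ell h_{\ell-1}, \quad h_\ell = \sigma(z_\ell),
\quad f_W = z_L, \quad \cost(W) = \sum_\ell \|W_\ell\|_F^2 .
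\]
A hidden neuron is \emph{active} at $x$ if its component of $z_\ell(x)$ is
positive.
Let $D_\ell(x)$ be the diagonal $0$--$1$ matrix that marks the active neurons
of layer $\ell$, with $D_0 = D_L = I$, and let
\[
J(x) = W_L D_{L-1}(x) W_{L-1} \cdots D_1(x) W_1 .
\]
This matrix takes finitely many values and equals the Jacobian of $f_W$ almost
everywhere.
Multiplying the layers by positive numbers with product one leaves $f_W$
unchanged, and the best such choice has cost
$L \prod_\ell \|W_\ell\|_F^{2/L}$.

\begin{definition}\label{def:split}
Let $W^*$ be a network whose widths all equal $k$.
A network $W$ is a \textbf{splitting} of $W^*$ if
$W_\ell = M_\ell W_\ell^* M_{\ell-1}^+$ for all $\ell$, where $M_0 = M_L = I$
and each $M_\ell$ is nonnegative, has no zero column, and has at most one
nonzero entry per row.
It is a \textbf{rescaling} if the $M_\ell$ are square and diagonal.
\end{definition}

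Thus a splitting replaces each neuron by parallel copies.
It computes the same function, since $\sigma(M_\ell z) = M_\ell \sigma(z)$.
Its cost equals that of the rescaling by the diagonal matrices
$(M_\ell^T M_\ell)^{1/2}$.

The cost of any network decomposes into a part that carries the Jacobian at
one point, and a remainder.
The next lemma is a version, for Jacobians, of the Gram matrix formulation in
\cite{JGHG22}; compare also the Jacobian bound in \cite{Jacot23}.

\begin{lemma}\label{lem:dec}
Suppose $J(x_0)$ is invertible.
Define $A_0 = I$ and
\[
A_\ell = D_\ell(x_0) W_\ell A_{\ell-1}, \quad
\Gamma_\ell = A_\ell^T A_\ell, \quad
P_\ell = A_\ell A_\ell^+, \quad
V_\ell = A_\ell A_{\ell-1}^+, \quad
R_\ell = W_\ell - V_\ell .
\]
Then $P_\ell R_\ell P_{\ell-1} = 0$, and
\begin{equation}\label{eq:dec}
\cost(W) = \Phi(\Gamma) + \cE, \qquad
\Phi(\Gamma) := \sum_{\ell=1}^L \tr(\Gamma_\ell \Gamma_{\ell-1}^{-1}), \quad
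\cE := \sum_{\ell=1}^L \|R_\ell\|_F^2 .
\end{equation}
If $\lambda_{\ell i}$ are the eigenvalues of
$\Gamma_\ell \Gamma_{\ell-1}^{-1}$, then
\begin{equation}\label{eq:Phi}
\Phi(\Gamma) = kL + \log\det\Gamma_L
+ \sum_{\ell,i} (\lambda_{\ell i} - 1 - \log\lambda_{\ell i}),
\qquad \Phi(\Gamma) \geq kL (\det\Gamma_L)^{1/(kL)} .
\end{equation}
\end{lemma}

\pf
Since $A_L = J(x_0)$, every $A_\ell$ has rank $k$.
We have $V_\ell = D_\ell(x_0) W_\ell P_{\ell-1}$, and the map
$X \mapsto D_\ell(x_0) X P_{\ell-1}$ is an orthogonal projection for the
Frobenius inner product.
Together with $\|V_\ell\|_F^2 = \tr(\Gamma_\ell\Gamma_{\ell-1}^{-1})$, this
gives \eqref{eq:dec}.
It also gives $D_\ell(x_0) R_\ell P_{\ell-1} = 0$, and
$P_\ell = P_\ell D_\ell(x_0)$.
The $kL$ positive numbers $\lambda_{\ell i}$ have sum $\Phi(\Gamma)$ and
product $\det\Gamma_L$, which implies \eqref{eq:Phi}.
\halmos

\begin{lemma}\label{lem:elem}
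(a) Suppose $0 \preceq H_\ell \preceq I$ for $\ell = 1,\ldots,q$, that
$|w| = 1$, and that $|(I-H_q)\cdots(I-H_1)w|^2 \geq 1-\alpha$.
Then $|H_\ell w| \leq q\sqrt{\alpha}$ for all $\ell$.

(b) If $|u| = 1$ and $\dist(u,\R u') \geq \tau > 0$, then every vector $a$
satisfies $|a| \leq (2/\tau) [\dist(a,\R u) + \dist(a,\R u')]$.
\end{lemma}

\pf
(a) Put $w_0 = w$ and $w_\ell = (I-H_\ell)w_{\ell-1}$.
Since $H_\ell^2 \preceq H_\ell$,
\[
|w_\ell - w_{\ell-1}|^2 = |H_\ell w_{\ell-1}|^2
\leq |w_{\ell-1}|^2 - |w_\ell|^2 \leq \alpha .
\]
Now use $|H_\ell w| \leq |H_\ell w_{\ell-1}| + |w - w_{\ell-1}|$.

(b) The distance from $(a\cdot u)u$ to $\R u'$ is at least $\tau|a\cdot u|$,
and at most the sum in brackets.
Also $|a| \leq |a \cdot u| + \dist(a,\R u)$.
\halmos

\section{Problem Formulation}\label{sec:prob}

The inputs $x_1,\ldots,x_n$ are independent with law $N(\bar x, I_k)$, where
the mean $\bar x$ is arbitrary.
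The teacher is a network $W^*$ with $k \times k$ layers whose singular values
all lie in $[1-\rho,1+\rho]$, where $\rho < 1$.
We write $f^* = f_{W^*}$ and $A^*_\ell = W^*_\ell \cdots W^*_1$.

Let $\cN_\ell$ be the set of the teacher's neurons in hidden layer $\ell$.
For $\nu \in \cN_\ell$, let $u_\nu$ be the corresponding row of $A^*_\ell$,
normalized to unit length.
Let $U_\ell$ be the matrix with these rows, and let $v_\nu$ be the
corresponding column of $U_\ell^{-1}$.
Define
\[
y_0(x) = x, \qquad y_\ell = U_\ell^{-1} \sigma(U_\ell y_{\ell-1}) .
\]
Then the hidden layers of the teacher are $A_\ell^* y_\ell$, and
$f^* = A_L^* y_{L-1}$.

The \textbf{pattern} of $x$ is the set of teacher neurons that are inactive at
$x$.
Thus $\nu \in \cN_\ell$ belongs to it when $u_\nu \cdot y_{\ell-1}(x) \leq 0$.
On the inputs with pattern $S$, the teacher is a linear map $J_S$.
If $\nu$ lies in an earlier layer than $\mu$, then
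\begin{equation}\label{eq:JS}
J_\emptyset = A_L^*, \quad
J_{\{\nu\}} = A_L^*(I - v_\nu u_\nu^T), \quad
J_{\{\nu,\mu\}} = A_L^*(I - v_\mu u_\mu^T)(I - v_\nu u_\nu^T) .
\end{equation}

We make two assumptions, with constants $p, \tau \in (0,1]$.
\begin{itemize}
\item[(A1)] There is a family $\cS$ of patterns, each of probability at least
$p$, that consists of the empty set, all singletons, and for each
$\ell \leq L-2$ one pair $\{\nu,\mu\}$ with $\nu \in \cN_\ell$ and
$\mu \in \cN_{\ell+1}$.
\item[(A2)] Each $u_\nu$ is at distance at least $\tau$ from the span of any
two others.
Moreover $|u_\nu \cdot u_\mu| \geq \tau$ whenever $\nu$ and $\mu$ lie in
different layers.
\end{itemize}
All polynomial factors are expressed through the single number
\[
K := \frac{kL(1+|\bar x|)}{p\tau} .
\]
We say that an optimization problem \textbf{recovers the teacher exactly} if
it has a solution and every solution is a splitting of $W^*$.
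In that case every solution equals $f^*$ on all of $\R^k$.

\section{Main Results}\label{sec:main}

Throughout the rest of the paper we assume (A1), (A2) and
\begin{equation}\label{eq:rho}
\rho \leq \theta^3, \qquad \theta := K^{-C_0} ,
\end{equation}
where $C_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:up}
Let $\zeta \in (0,1)$.
If
\[
n \geq K^{C} (e^2k)^L \log(2/\zeta),
\]
then with probability at least $1-\zeta$, problem \eqref{eq:P} recovers the
teacher exactly.
\end{theorem}

\begin{theorem}\label{thm:low}
Every network that computes $f^*$ has cost at least $kL(1-\rho)^2$.
On the other hand, suppose that
\begin{equation}\label{eq:low}
n^{1+10/(r-1)} \leq K^{-C} \big( k/(4r) \big)^L
\end{equation}
for some integer $r$ with $3 \leq r \leq k$.
Then with probability at least $0.9$, some network of cost at most $kL/2$
interpolates the data, so that no solution of \eqref{eq:P} computes $f^*$.
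In particular, this is the case when $n \leq K^{-C}(ck/\log k)^L$.
\end{theorem}

\begin{theorem}\label{thm:spec}
Add to \eqref{eq:P} the constraints $\|W_\ell\| \leq 1+\theta$ for all $\ell$.
If $n \geq K^C \log(2/\zeta)$, then with probability at least $1-\zeta$ the
resulting problem recovers the teacher exactly.
\end{theorem}

\begin{corollary}\label{cor:rand}
\textbf{(Random Orthogonal Teachers)}
Let $k \geq C\log L$.
Draw the $W^*_\ell$ independently from the Haar measure on the orthogonal
matrices that fix $\one = (1,\ldots,1)^T$, and let
$\bar x = 4\sqrt{\log(kL)}\,\one$.
With probability at least $0.9$, the assumptions hold with $\rho = 0$ and
$K \leq (kL)^C$.
For every such teacher, the number of samples that \eqref{eq:P} needs for
exact recovery with probability $1/2$ lies between
\[
(kL)^{-C} (ck/\log k)^L \quad \mbox{and} \quad (kL)^C (e^2k)^L .
\]
It is therefore $k^{(1+o(1))L}$ as $k, L \to \infty$.
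With the constraints of Theorem \ref{thm:spec} it is at most $(kL)^C$.
\end{corollary}

Some comments on these statements are in order.
\begin{enumerate}
\item The teachers covered form a set with nonempty interior.
Indeed, the assumptions persist in a neighborhood of each teacher in Corollary
\ref{cor:rand}, with $p$ and $\tau$ halved.
\item The student may be arbitrarily wide, and \eqref{eq:P} does not tell it
that the layers are nearly orthogonal.
Nevertheless it finds every neuron and places it in the correct layer.
\item For an orthogonal teacher, $k^L = \prod_\ell \|W^*_\ell\|_F^2$.
So, to leading order in the exponent, exact recovery begins at the sample size
at which \eqref{eq:GRS} becomes informative.
\item The assumptions are restrictive.
The networks have no biases, the student has the depth of the teacher, and
some inputs must activate all of the teacher's neurons.
The theorems apply when $\bar x = 0$, but then $p$ is exponentially small in
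$k$.
The exponents in Theorems \ref{thm:up} and \ref{thm:low} match when
$\log K = o(L\log k)$.
\end{enumerate}

\section{Proofs of Main Results}\label{sec:proofs}

This section contains the deterministic part of the argument.
The probabilistic part is in Section \ref{sec:sample}.

We write $O(t)$ for a quantity of norm at most $K^C t$.
The letter $\delta$ denotes a positive number of the form $K^C\theta^c$, which
may change from one occurrence to the next, and $a \approx b$ means that $a-b$
has norm at most $\delta$.
Only finitely many exponents $C, c$ occur in this notation, and none depends
on $C_0$.
So, by taking $C_0$ large, we can make every $\delta$ smaller than any
prescribed power of $1/K$.
In particular $(1+\delta)^{kL} \approx 1$.
The matrices $A^*_\ell$ and $U_\ell$ have singular values $\approx 1$, so that
$v_\nu \approx u_\nu$, and the maps $y_\ell$ and $f^*$ are $2$-Lipschitz.

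Let $c_*$ be the infimum of the costs of the rescalings of $W^*$.
Then $c_* \leq kL(1+\rho)^2$.
Apply \eqref{eq:Phi}, at a point with empty pattern, to a rescaling of cost at
most $\cost(W^*)$.
The $\lambda_{\ell i}$ are then the squared singular values of its layers, and
they equal $1 + O(\sqrt\rho)$.
By compactness and \eqref{eq:rho}, $c_*$ is attained by a rescaling whose
layers have operator norm at most $1+\theta$.

We work in regions that stay away from the kinks of the teacher.
For $S \in \cS$, let $q_S(x)$ be the minimum of $3K - |x|$ and of all the
numbers $\pm u_\nu \cdot y_{\ell-1}(x)$, $\nu \in \cN_\ell$, where the minus
sign is used when $\nu \in S$.
The function $q_S$ is $2$-Lipschitz.
Put
\[
\kappa = 1/(8K), \qquad \Omega_S = \{q_S > \kappa\}, \qquad
\Omega'_S = \{q_S > 2\kappa\} .
\]
On the inputs with pattern $S$ we have
$u_\nu\cdot y_{\ell-1}(x) = w \cdot x$, where $w - u_\nu$ is a combination of
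at most two other vectors $u_\mu$.
Hence $|w| \geq \tau$ by (A2), and
\[
\Pr(\Omega'_S) \geq p - 2kL\kappa/\tau - \Pr(|x| \geq 2K) \geq p/2 .
\]
Let $\varphi$ be the density of $N(\bar x,I)$, and let
$\chi_S = \min\{1,(q_S-\kappa)_+/\kappa\}$.
Let $\varphi_S$ be the probability density proportional to $\chi_S^2\varphi$,
and write $\E_S$ for the corresponding expectation.
Differentiation gives
\begin{equation}\label{eq:phiS}
\varphi_S + |\nabla\varphi_S| = O(\varphi\,\I_{\Omega_S}), \qquad
\int_{\Omega_S} |\nabla\varphi_S|^2/\varphi_S = O(1) .
\end{equation}
Finally, put
\[
\err(W) = \E\big[ \I\{|x| \leq 3K\}\,|f_W(x) - f^*(x)| \big] .
\]
Call $W$ \textbf{admissible} if $\cost(W) \leq c_*$, $\err(W) \leq \delta$,
and $\|W_\ell\| \leq 1+\delta$ for all $\ell$.

The first lemma says that a cheap network cannot transmit enough information
to approximate the teacher if one of its layers has a large operator norm.

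\begin{lemma}\label{lem:info}
If $\cost(W) \leq c_*$ and $\err(W) \leq \theta^4 e^{-L}$, then $W$ is
admissible.
\end{lemma}

\pf
For a bounded random vector $Y$ and $s > 0$, define
\[
\Psi_s(Y) = \inf_Q \ \E\Big[ -\log \int e^{-|Y-y|^2/(2s^2)}\,Q(dy) \Big] ,
\]
where $Q$ ranges over probability measures.
This is the Lagrangian form of the rate--distortion function \cite{Csiszar74}.
Applying a $1$-Lipschitz map to $Y$ does not increase $\Psi_s$, because $Q$
can be pushed forward by the same map.

Let $M$ be a matrix with singular values $d_i$, and let $t = \sqrt e\,s$.
Let $G$ be a centered Gaussian vector whose components along the left singular
vectors of $M$ are independent, with variances $(t^2d_i^2 - s^2)_+$.
A computation in each coordinate shows that, for every vector $w$,
\[
\E\, e^{-|Mw - G|^2/(2s^2)} \geq
e^{-|w|^2/(2t^2)} \prod_i \min\{1, s/(td_i)\} .
\]
Replace $Q$ by the law of $My+G$, where $y \sim Q$ is independent of $G$.
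Since $(1 + 2\log d)_+ \leq d^2 - (d-1)_+^2$ for $d > 0$, we obtain
\[
\Psi_s(MY) \leq \Psi_{\sqrt e s}(Y) + \tfrac12\|M\|_F^2
- \tfrac12 (\|M\|-1)_+^2 .
\]
Now let $X$ have density $\varphi_\emptyset$, let $Y$ be the projection of
$f_W(X)$ onto the ball of radius $6K$, and take $s = \theta e^{-L/2}$.
Going through the layers one at a time gives
\begin{equation}\label{eq:chain}
\Psi_s(Y) \leq \Psi_\theta(X) + \tfrac12\cost(W)
- \tfrac12\sum_\ell (\|W_\ell\|-1)_+^2 .
\end{equation}

Let $\Ent$ denote differential entropy, and let $Z$ be an independent standard
Gaussian vector.
Take $Q$ to be the law of $X + \theta Z$.
By Jensen's inequality,
$\Psi_\theta(X) \leq \Ent(X+\theta Z) - \frac k2\log(2\pi\theta^2)$.
By de Bruijn's identity and the decrease of Fisher information under
convolution \cite[Chapter 17]{CT06}, the difference
$\Ent(X+\theta Z) - \Ent(X)$ is at most $\theta^2/2$ times the integral in
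\eqref{eq:phiS}.
Therefore
\begin{equation}\label{eq:PsiX}
\Psi_\theta(X) \leq \Ent(X) - \tfrac k2\log(2\pi s^2) - \tfrac12 kL + \delta .
\end{equation}

For a lower bound, let $Y^* = f^*(X) = A^*_LX$, so that
$\Ent(Y^*) \approx \Ent(X)$.
Since $|Y^*| \leq 6K$, we have
$|Y - Y^*| \leq \min\{12K, |f_W(X) - f^*(X)|\}$.
Hence $\E|Y-Y^*|^2 = O(\err(W)) = O(\theta^2s^2)$.
For every $y$,
\[
|Y-y|^2 \geq \frac{|Y^*-y|^2}{1+\theta} - \frac{|Y-Y^*|^2}{\theta} .
\]
Also $\E[-\log g(Y^*)] \geq \Ent(Y^*)$ for every probability density $g$.
Taking for $g$ the density of $Q * N(0,(1+\theta)s^2I)$, we find
\[
\Psi_s(Y) \geq \Ent(Y^*) - \tfrac k2 \log\big(2\pi(1+\theta)s^2\big)
- \frac{\E|Y-Y^*|^2}{2\theta s^2}
\geq \Ent(X) - \tfrac k2\log(2\pi s^2) - \delta .
\]
Combining this with \eqref{eq:chain}, \eqref{eq:PsiX} and
$\cost(W) \leq kL + \delta$ yields
$\sum_\ell(\|W_\ell\|-1)_+^2 \leq \delta$.
\halmos

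For the rest of this section, $W$ is admissible.
For $|S| \leq 1$, choose a point of $\Omega_S$ that minimizes
$\|J(x) - J_S\|$.
Call it $x_\emptyset$ or $x_\nu$, according as $S = \emptyset$ or
$S = \{\nu\}$.
Let $\e$ be the largest of these minima.
Our aim is to prove that $\e = 0$.
Integration by parts and \eqref{eq:phiS} show that
\begin{equation}\label{eq:avg}
\E_S J \approx J_S, \qquad S \in \cS .
\end{equation}

\begin{lemma}\label{lem:exp}
We have $J(x_\emptyset) \approx J_\emptyset$.
The quantities of Lemma \ref{lem:dec}, formed at $x_\emptyset$, satisfy
$\cE \approx 0$ and $\Gamma_\ell \approx I$.
For any $x$, define
\[
G_\ell(x) = A_\ell^T(I - D_\ell(x))A_\ell, \quad
N_\ell = \Gamma_\ell^{-1}G_\ell, \quad
H_\ell = \Gamma_\ell^{-1/2}G_\ell\Gamma_\ell^{-1/2}, \quad
\beta(x)^2 = \sum_\ell \tr(H_\ell - H_\ell^2) .
\]
Then $0 \preceq H_\ell \preceq I$, and
\begin{equation}\label{eq:exp}
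A_L^{-1}J(x) = (I-N_{L-1})\cdots(I-N_1)
+ O\big(\cE + \beta(x)\sqrt{\cE}\big) .
\end{equation}
\end{lemma}

\pf
We have $\|J(x)\|_F^2 \leq k+\delta$ everywhere, and
$\|J_\emptyset\|_F^2 \approx k$.
Expanding the square and using \eqref{eq:avg} gives
$\E_\emptyset\|J - J_\emptyset\|_F^2 \approx 0$, which proves the first claim.
Thus $\log\det\Gamma_L \approx 0$.
By \eqref{eq:dec} and \eqref{eq:Phi}, $\cE \approx 0$ and
$\lambda_{\ell i} \approx 1$.
It follows that $\Gamma_\ell \approx I$ and $\|V_\ell\| \approx 1$.

Substitute $W_\ell = V_\ell + R_\ell$ in $J(x)$ and expand.
Since $A_\ell^+D_\ell(x)A_\ell = I - N_\ell$, the term with no factor $R_\ell$
is $A_L$ times the product in \eqref{eq:exp}.
The terms with two or more such factors add up to $O(\cE)$, because
$\sum_\ell\|R_\ell\| \leq \sqrt{L\cE} \leq \delta$.
A term with one such factor contains
$P_\ell D_\ell(x) R_\ell D_{\ell-1}(x) P_{\ell-1}$.
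By Lemma \ref{lem:dec},
\[
R_\ell = (I-P_\ell)R_\ell + P_\ell R_\ell(I - P_{\ell-1}) .
\]
Moreover $\|(I-P_\ell)D_\ell(x)P_\ell\|_F^2 = \tr(H_\ell - H_\ell^2)$.
So each of these terms is $O(\beta(x)\sqrt\cE)$.
\halmos

For a neuron $j$ in layer $\ell$ of the student, let $a_j \in \R^k$ be the
corresponding row of $A_\ell$.
The \textbf{mass} of a set of neurons is the sum of their $|a_j|^2$.
Let $I_{\ell\nu}$ be the set of neurons in layer $\ell$ that are inactive at
$x_\nu$, so that $G_\ell(x_\nu) = \sum_{j\in I_{\ell\nu}}a_ja_j^T$.
The next lemma shows that each teacher neuron is imitated, approximately, in
the correct layer.

\begin{lemma}\label{lem:coarse}
We have $\e \approx 0$.
Moreover $G_\ell(x_\nu) \approx u_\nu u_\nu^T$ if $\nu \in \cN_\ell$, and
$G_\ell(x_\nu) \approx 0$ otherwise.
\end{lemma}

\pf
Put $T(x) = (I-H_{L-1})\cdots(I-H_1)$ and $T_\nu = I - u_\nu u_\nu^T$.
By Lemma \ref{lem:exp}, $J(x) \approx A_L^*T(x)$ and $G_\ell \approx H_\ell$.
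So \eqref{eq:JS} and \eqref{eq:avg} give
\begin{equation}\label{eq:avgT}
\E_{\{\nu\}}T \approx T_\nu, \qquad \E_{\{\nu,\mu\}}T \approx T_\mu T_\nu .
\end{equation}
Let $\Pi_S$ be the orthogonal projection onto $\{u_\nu : \nu\in S\}^\perp$.
The function $\tr(\Pi_S(I-T(x)))$ is nonnegative, and its mean under
$\varphi_S$ is at most $\delta$.
Use Markov's inequality, and apply Lemma \ref{lem:elem}(a) to an orthonormal
basis of the range of $\Pi_S$.
This shows that, outside a set of $\varphi_S$-probability at most $\delta$,
\begin{equation}\label{eq:typ}
H_\ell(x)\,\Pi_S \approx 0 \quad \mbox{for all } \ell .
\end{equation}

First take $S = \{\nu\}$.
Where \eqref{eq:typ} holds, $H_\ell \approx s_\ell u_\nu u_\nu^T$ with
$s_\ell \in [0,1]$, and hence
\[
T(x) \approx T_\nu + \Big(\prod_\ell(1-s_\ell)\Big)u_\nu u_\nu^T .
\]
The product is nonnegative, so by \eqref{eq:avgT} it is at most $\delta$ at
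some such point.
This proves $\e \approx 0$.
Thus $T(x_\nu) \approx T_\nu$, and Lemma \ref{lem:elem}(a) now gives
\begin{equation}\label{eq:s}
G_\ell(x_\nu) \approx s_{\ell\nu}u_\nu u_\nu^T, \qquad
s_{\ell\nu} \in [0,1], \qquad \prod_\ell(1-s_{\ell\nu}) \approx 0 .
\end{equation}

In particular $\sum_{j\in I_{\ell\nu}}\dist(a_j,\R u_\nu)^2 \leq \delta$.
By Lemma \ref{lem:elem}(b), the set $I_{\ell\nu}\cap I_{\ell\mu}$ has mass at
most $\delta$ when $\nu \neq \mu$.
Since $\Gamma_\ell \approx I$, summing over all teacher neurons gives
\begin{equation}\label{eq:budget}
\sum_\nu s_{\ell\nu}u_\nu u_\nu^T \preceq (1+\delta)I \quad
\mbox{for every } \ell .
\end{equation}
Taking traces, $\sum_{\ell,\nu}s_{\ell\nu} \leq (L-1)k + \delta$.
There are $(L-1)k$ neurons $\nu$, and each has
$\sum_\ell s_{\ell\nu} \geq 1 - \prod_\ell(1-s_{\ell\nu}) \geq 1-\delta$.
Therefore $\sum_\ell s_{\ell\nu} \approx 1$ for each $\nu$.
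All of these numbers but the largest are then at most $0.6$, and their factors
$1 - s_{\ell\nu} \geq e^{-2s_{\ell\nu}}$ have product at least $e^{-3}$.
By \eqref{eq:s}, the largest is $\approx 1$, and so the others are
$\approx 0$.
Let $\ell(\nu)$ be the layer at which the largest occurs.

If $\ell(\nu) = \ell(\mu)$ and $\nu \neq \mu$, then \eqref{eq:budget} forces
$u_\nu\cdot u_\mu \approx 0$.
By (A2), $\nu$ and $\mu$ then lie in the same teacher layer.
By counting, each hidden layer of the student receives one whole layer of the
teacher.
It remains to show that the order is correct.

The $k$ sets $I_{\ell\omega}$ with $\ell(\omega) = \ell$ carry all but
$\delta$ of the mass of layer $\ell$.
Consequently, for every $x$,
\[
H_\ell(x) \approx \sum_{\ell(\omega)=\ell} s_\omega(x)\,u_\omega u_\omega^T ,
\qquad 0 \leq s_\omega(x) \leq 1+\delta .
\]
Take the pair $S = \{\nu,\mu\} \in \cS$ with $\nu\in\cN_\ell$ and
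$\mu\in\cN_{\ell+1}$, and suppose that $\ell(\mu) < \ell(\nu)$.
By (A2), $|\Pi_Su_\omega| \geq \tau$ for $\omega\notin S$.
So where \eqref{eq:typ} holds we have $s_\omega \approx 0$ for all
$\omega \notin S$, and
\[
T(x) \approx (I - s_\nu u_\nu u_\nu^T)(I - s_\mu u_\mu u_\mu^T) .
\]
Let $\xi_\nu,\xi_\mu$ be the basis dual to $u_\nu,u_\mu$ in their span.
These vectors have length at most $1/\tau$.
The last display gives $\xi_\mu^T(T(x)-I)\xi_\nu \approx 0$.
But $\xi_\mu^T(T_\mu T_\nu - I)\xi_\nu = u_\mu\cdot u_\nu$, which has modulus
at least $\tau$.
This contradicts \eqref{eq:avgT}.
Hence the order of the layers is preserved, and $\ell(\nu) = \ell$ for
$\nu\in\cN_\ell$.
\halmos

The errors in Lemma \ref{lem:coarse} are small, but exact recovery requires
errors that are \emph{linear} in $\e$.
For a neuron $j$ in layer $\ell$, let $\bar a_j$ be a point nearest to $a_j$
on the union of the rays $\R_+u_\nu$, $\nu\in\cN_\ell$.

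\begin{lemma}\label{lem:fine}
We have $\cE + \sum_j|a_j - \bar a_j|^2 = O(\e)$.
If $\e = 0$, then $W$ is a splitting of $W^*$.
\end{lemma}

\pf
Define
\[
\gamma = \e + \cE + \sqrt\cE\,\max_\nu\beta(x_\nu), \qquad
t = \sum_\nu\sum_{i\neq\ell(\nu)}\tr G_i(x_\nu) .
\]
Both are at most $\delta$.
Fix $\nu\in\cN_\ell$, and evaluate all matrices at $x_\nu$.
By \eqref{eq:JS} and \eqref{eq:exp},
\begin{equation}\label{eq:prod}
(I-N_{L-1})\cdots(I-N_1) = I - v_\nu u_\nu^T + O(\gamma) .
\end{equation}

Take determinants in \eqref{eq:prod}.
The matrix $I - v_\nu u_\nu^T$ is singular, and both it and the product have
norm at most $1+\delta$.
So $\prod_i\det(I-H_i) = O(\gamma)$.
By Lemma \ref{lem:coarse}, all eigenvalues of the $H_i$ are at most $\delta$,
except for the top eigenvalue $\lambda_\nu$ of $H_\ell$.
Hence
\begin{equation}\label{eq:det}
1 - \lambda_\nu = O(\gamma) .
\end{equation}
Next take traces.
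We have $N_\ell \approx u_\nu u_\nu^T$, while for $i \neq \ell$ we have
$\|G_i\| \leq t$ and $N_i = G_i + O(\delta t)$.
The trace of the product is therefore
\[
k - \tr H_\ell - \sum_{i\neq\ell}\tr\big(G_i(I-u_\nu u_\nu^T)\big)
+ O(\delta t) .
\]
The right side of \eqref{eq:prod} has trace $k-1+O(\gamma)$.
Fix the value of $\delta$ in the last display, and put
$\gamma' = \gamma + \delta t$.
Using \eqref{eq:det}, we obtain
\begin{equation}\label{eq:trace}
(\tr H_\ell - \lambda_\nu)
+ \sum_{i\neq\ell}\ \sum_{j\in I_{i\nu}}\dist(a_j,\R u_\nu)^2 = O(\gamma') .
\end{equation}
Both terms on the left are nonnegative.
Let $\tilde u_\nu$ be $\Gamma_\ell^{1/2}$ times a unit top eigenvector of
$H_\ell$, so that $\tilde u_\nu \approx \pm u_\nu$.
The bound on the first term implies
\begin{equation}\label{eq:align}
\sum_{j\in I_{\ell\nu}}\dist(a_j,\R\tilde u_\nu)^2 = O(\gamma') .
\end{equation}

These estimates hold for every $\nu$, and they have three consequences.
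\begin{enumerate}
\item[(i)] For distinct $\nu,\mu\in\cN_\ell$, the set
$I_{\ell\nu}\cap I_{\ell\mu}$ has mass $O(\gamma')$.
This follows from \eqref{eq:align} and Lemma \ref{lem:elem}(b).
\item[(ii)] The neurons of layer $\ell$ outside
$\bigcup_{\nu\in\cN_\ell}I_{\ell\nu}$ have mass $O(\gamma')$.
Indeed, the numbers $|\Gamma_\ell^{-1/2}a_j|^2$ add up to exactly $k$ over the
layer, and to at least $\lambda_\nu$ over $I_{\ell\nu}$.
Now use \eqref{eq:det} and (i).
\item[(iii)] We have $t = O(\gamma')$.
Indeed, let $i \neq \ell(\nu)$.
For each $\mu\in\cN_i$, the set $I_{i\nu}\cap I_{i\mu}$ has mass $O(\gamma')$,
by \eqref{eq:trace} for $\nu$, \eqref{eq:align} for $\mu$, and Lemma
\ref{lem:elem}(b).
The rest of $I_{i\nu}$ is covered by (ii).
\end{enumerate}
Since $\gamma' = \gamma + \delta t$, statement (iii) gives $t = O(\gamma)$ and
$\gamma' = O(\gamma)$.
Then
\[
\beta(x_\nu)^2 \leq (1-\lambda_\nu) + (\tr H_\ell - \lambda_\nu) + 2t
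= O(\gamma) .
\]
So $\gamma \leq \e + \cE + O(\sqrt{\gamma\cE})$, which means that
$\gamma = O(\e+\cE)$.

Equation \eqref{eq:prod} now reads $N_\ell = v_\nu u_\nu^T + O(\gamma)$.
Hence $G_\ell(x_\nu)(I-u_\nu u_\nu^T) = O(\gamma)$, and by symmetry
\begin{equation}\label{eq:G}
G_\ell(x_\nu) = g_\nu u_\nu u_\nu^T + O(\gamma), \qquad g_\nu \approx 1 .
\end{equation}
Let $\bar\Gamma_\ell = \sum_{\nu\in\cN_\ell}g_\nu u_\nu u_\nu^T$ for the hidden
layers, and let $\bar\Gamma_0 = I$ and $\bar\Gamma_L = (A_L^*)^TA_L^*$.
By (i), (ii) and \eqref{eq:G}, $\Gamma_\ell = \bar\Gamma_\ell + O(\gamma)$.
Also $\Gamma_L = \bar\Gamma_L + O(\e)$.
The number $\Phi(\bar\Gamma)$ is the cost of the rescaling of the teacher in
which the rows of $A^*_\ell$ become $\sqrt{g_\nu}\,u_\nu$.
It is therefore at least $c_*$.
For a hidden layer $\ell$, the gradient of $\Phi$ with respect to
$\Gamma_\ell$ is
\[
\Gamma_{\ell-1}^{-1} - \Gamma_\ell^{-1}\Gamma_{\ell+1}\Gamma_\ell^{-1} ,
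\]
which is $\approx 0$ on the segment from $\Gamma$ to $\bar\Gamma$.
The gradient with respect to $\Gamma_L$ is $O(1)$.
Thus
\[
c_* \geq \Phi(\Gamma) + \cE \geq c_* - \delta(\e+\cE) - O(\e) + \cE .
\]
This gives $\cE = O(\e)$, and hence $\gamma = O(\e)$.

By (ii) and \eqref{eq:G}, the squared distances from the $a_j$ to the nearest
\emph{lines} $\R u_\nu$ of their layers add up to $O(\e)$.
To pass from lines to rays, note that
$A_\ell x_\emptyset = h_\ell(x_\emptyset) \geq 0$, while
$u_\nu\cdot x_\emptyset > \kappa$ and $|x_\emptyset| \leq 3K$.
So if $a_j\cdot u_\nu < 0$, then
$\kappa|a_j\cdot u_\nu| \leq 3K\dist(a_j,\R u_\nu)$.
This proves the first claim.

If $\e = 0$, then $W_\ell = A_\ell A_{\ell-1}^+$, $A_L = A_L^*$, and
$a_j = \bar a_j$ for all $j$.
So $A_\ell = M_\ell A_\ell^*$ with $M_\ell$ as in Definition \ref{def:split},
and $W_\ell = M_\ell W^*_\ell M_{\ell-1}^+$.
\halmos

Call a student neuron \textbf{misplaced} if, for some $S$ with $|S|\leq1$, it
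is active at one point of $\Omega_S$ and inactive at another.
For a neuron $j$ in layer $\ell$, let $w_j$ be its row of $W_\ell$, and let
$w'_j$ be its column of $W_{\ell+1}$.
Define
\[
\Delta = \sum_{j \ \mathrm{misplaced}} \big( |w_j|^2 + |w'_j|^2 \big) .
\]

\begin{lemma}\label{lem:first}
We have $\Delta = O(\e)$.
\end{lemma}

\pf
Let $\bar A_\ell$ have rows $\bar a_j$.
Since $u_\nu\cdot y_\ell = \sigma(u_\nu\cdot y_{\ell-1})$ for
$\nu\in\cN_\ell$, we have $\sigma(\bar A_\ell y_{\ell-1}) = \bar A_\ell y_\ell$.
Moreover
\[
W_\ell A_{\ell-1} = A_\ell + R_\ell A_{\ell-1} \approx A_\ell
\approx \bar A_\ell .
\]
So for $|x| \leq 3K$,
\[
|h_\ell - A_\ell y_\ell| \leq
(1+\delta)\,|h_{\ell-1} - A_{\ell-1}y_{\ell-1}| + \delta ,
\]
and by induction $h_\ell \approx A_\ell y_\ell$.
Let $r_j$ be the row of $R_\ell$ that belongs to neuron $j$.
Then $|w_j| \leq 2|a_j| + |r_j|$.
If $\bar a_j \in \R_+u_\nu$, the preactivation of the neuron is
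\[
w_j\cdot h_{\ell-1}(x) = |\bar a_j|\,\big(u_\nu\cdot y_{\ell-1}(x)
+ O(\delta)\big) + O\big(|a_j-\bar a_j| + |r_j|\big) .
\]
On $\Omega_S$, the function $u_\nu\cdot y_{\ell-1}$ has constant sign and
modulus greater than $\kappa$.
A misplaced neuron must therefore satisfy
$|a_j| = O(|a_j-\bar a_j| + |r_j|)$.
Its column of $V_{\ell+1}$ is $A_{\ell+1}\Gamma_\ell^{-1}a_j$, which has length
at most $2|a_j|$.
Summing, we get $\Delta = O(\cE + \sum_j|a_j-\bar a_j|^2)$, and Lemma
\ref{lem:fine} applies.
\halmos

The reverse inequality comes from the data.
Let $\cF$ be the convex hull of the functions $\pm\sigma(w\cdot x)$ with
$|w|\leq1$.
We require that
\begin{equation}\label{eq:samp}
\E\big[\I_{\Omega_S}|g|\big] \leq
\frac1n\sum_{i=1}^n \I_{\Omega_S}(x_i)\,|g(x_i)| + \theta
\qquad \mbox{for all } g\in\cF \mbox{ and } |S|\leq1 .
\end{equation}
This condition involves only two-layer networks.

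\begin{lemma}\label{lem:second}
If \eqref{eq:samp} holds and $W$ interpolates the data, then
$\e \leq \delta\Delta$.
Consequently $W$ is a splitting of $W^*$.
\end{lemma}

\pf
Fix $S$ with $|S|\leq1$.
At each neuron that is not misplaced, replace $\sigma$ by the identity or by
zero, according to the state of that neuron on $\Omega_S$.
The resulting function $\tilde f$ agrees with $f_W$ on the open set
$\Omega_S$.
Let $\tilde z_j$ be its preactivations.
In what follows, $i$ and $j$ range over the misplaced neurons.
Sorting the paths through the network by their last misplaced neuron gives
\[
\tilde f(x) = Mx + \sum_j c_j\,\sigma(\tilde z_j(x)), \qquad
\tilde z_j(x) = b_j\cdot x + \sum_i b_{ji}\,\sigma(\tilde z_i(x)) ,
\]
where the second sum runs over layers before that of $j$.
Every product of consecutive layers, with diagonal $0$--$1$ matrices between
them, has operator norm at most $2$.
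Therefore
\[
|c_j| \leq 2|w_j'|, \qquad |b_j| \leq 2|w_j|, \qquad
\sum_i b_{ji}^2 \leq 4L|w_j|^2 .
\]
The same sorting of paths shows that $\|J(x)-M\| = O(\Delta)$ on $\Omega_S$,
so that $\|M - J_S\| \leq \e + O(\Delta)$.
By Lemmas \ref{lem:coarse} and \ref{lem:first}, $\Delta \leq \delta$.
Hence
\begin{equation}\label{eq:b}
\sum_i|b_{ji}|\,|w_i| \leq 2\sqrt{L\Delta}\,|w_j| \leq \delta|w_j| .
\end{equation}

Note that $\sigma(g_1-g_2) = \max\{g_1,g_2\} - g_2$.
So by \eqref{eq:b} and induction on the layer, each of $\tilde z_j$ and
$\sigma(\tilde z_j)$ is a difference of two convex $4|w_j|$-Lipschitz
functions.
These neurons vanish at the origin.
Using \eqref{eq:b} again, $|\tilde z_j(x) - b_j\cdot x| \leq \delta|w_j|$ on
$\Omega_S$.

Let $F$ be a component of $x \mapsto \tilde f(x) - J_Sx$.
We have shown two things about it.
First, $F$ is a linear function plus a difference of two convex
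$O(\Delta)$-Lipschitz functions.
Second, on $\Omega_S$ it is within $\delta\Delta$ of a function $\alpha g$,
where $g \in \cF$ and $\alpha = O(\e+\Delta)$.
Since $F$ vanishes at the samples in $\Omega_S$, condition \eqref{eq:samp}
gives
\[
\E\big[\I_{\Omega_S}|F|\big] \leq s^2(\e+\Delta)
\]
for some $s$ of the form $K^C\theta^c$.

Let $v$ be a coordinate vector.
If $g$ is convex and $\Lambda$-Lipschitz, then almost everywhere
\[
0 \leq \frac{g(x+sv)-g(x)}{s} - \partial_vg(x)
\leq \partial_vg(x+sv) - \partial_vg(x) .
\]
The expectation of the right side is at most
$\Lambda\int|\varphi(x-sv)-\varphi(x)|\,dx \leq \Lambda s$.
Since $s \leq \kappa/2$, every $x\in\Omega_S'$ satisfies $x+sv\in\Omega_S$ and
$\varphi(x) \leq 2\varphi(x+sv)$.
It follows that
\[
\E\big[\I_{\Omega_S'}|\partial_vF|\big] \leq
\frac3s\,\E\big[\I_{\Omega_S}|F|\big] + O(s\Delta) \leq \delta(\e+\Delta) .
\]
Sum over the components and over $v$, and recall that
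$\Pr(\Omega_S')\geq p/2$.
We find a point of $\Omega_S'$ at which $\|J(x)-J_S\| \leq \delta(\e+\Delta)$.
This holds for each $S$, so $\e \leq \delta(\e+\Delta)$, and hence
$\e\leq\delta\Delta$.

Together with Lemma \ref{lem:first}, this gives
$\e \leq K^C\delta\,\e \leq \e/2$.
Thus $\e=0$, and Lemma \ref{lem:fine} completes the proof.
\halmos

\section{Bounds on the Number of Samples}\label{sec:sample}

We use symmetrization, contraction and Sudakov's inequality in their standard
forms \cite{LT91}.
We also use \cite[Theorem 1]{GRS18}.
It states that the real-valued ReLU networks of depth $L$ with
$\|W_\ell\|_F\leq B_\ell$, whatever their widths, have empirical Rademacher
complexity at most
\begin{equation}\label{eq:rad}
\frac{\sqrt{2L\log2}+1}{n}\Big(\prod_\ell B_\ell\Big)
\Big(\sum_{i=1}^n|x_i|^2\Big)^{1/2} .
\end{equation}
In particular, the class $\cF$ has Rademacher complexity $O(n^{-1/2})$.
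By symmetrization, contraction and Markov's inequality, \eqref{eq:samp} holds
with probability at least $3/4$ when $n\geq K^C\theta^{-2}$.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:up}:}
The layers of a network with cost at most $c_*$ can be given equal Frobenius
norms without changing its function.
So \eqref{eq:rad} applies to each output, with
$\prod_\ell B_\ell = (c_*/L)^{L/2} \leq 2k^{L/2}$.
Hence
\[
\E\sup\{\err(W) : \cost(W)\leq c_*,\ W \mbox{ interpolates}\}
= O(k^{L/2}n^{-1/2}) .
\]
Let $n_0 = \lceil K^C\theta^{-8}(e^2k)^L\rceil$.
For a batch of $n_0$ samples, with probability at least $1/2$, this supremum
is at most $\theta^4e^{-L}$ and \eqref{eq:samp} holds.
By Lemmas \ref{lem:info} and \ref{lem:second}, every network of cost at most
$c_*$ that interpolates such a batch is a splitting of $W^*$.
Among $\lceil\log_2(1/\zeta)\rceil$ independent batches, at least one has this
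property with probability at least $1-\zeta$.
Every splitting has cost at least $c_*$, and some rescaling attains this cost.
So \eqref{eq:P} has a solution, and all its solutions are splittings.
\halmos

\noindent\textbf{Proof of Theorem \ref{thm:spec}:}
The cheapest rescaling of the teacher satisfies the constraints.
In view of Lemma \ref{lem:second} and the batching argument above, it is
enough to prove the following.
If $n\geq\theta^{-10}$, then with probability at least $3/4$, every
interpolating network with $\cost(W)\leq c_*$ and $\|W_\ell\|\leq1+\theta$ has
$\err(W) = O(\theta)$.

Delete from each layer the singular values below $\theta$.
This changes $f_W$ by $O(\theta)$ on the ball of radius $3K$, and leaves
layers of rank at most $r = \lceil 2kL/\theta^2\rceil$.
Factor them as $B_\ell B'_\ell$, with inner dimension $r$, $\|B_\ell\|\leq1$
and $\|B'_\ell\|\leq1+\theta$.
The new network is a composition of the maps
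\[
B_1', \qquad y\mapsto B'_{\ell+1}\sigma(B_\ell y) \quad (1\leq\ell<L),
\qquad B_L ,
\]
between spaces of dimension at most $r$.
Each map is $(1+\theta)$-Lipschitz and fixes the origin.
Each of its components is a combination of units $\sigma(w\cdot y)$,
$|w|\leq1$, with coefficients of total modulus at most $2\sqrt r$.

On any $n$ points of norm at most $6K$, the class of such components has
Gaussian complexity $O(\sqrt{r/n})$.
Apply Sudakov's inequality to each component at scale $\theta/\sqrt r$.
This shows that each class of maps has a $\theta$-net in the empirical $L^2$
norm, with centers in the class, of log-cardinality
$O(r^3\theta^{-2}) = O(\theta^{-8})$.
As in \cite{BFT17}, cover the maps one after another, each on the outputs of
the centers chosen before it.
We obtain an $O(\theta)$-net for the networks, on the samples that lie in the
ball of radius $3K$, of log-cardinality $O(\theta^{-8})$.
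By symmetrization and the maximal inequality for finite classes, the expected
supremum of $\err(W)$ over the interpolating networks is
$O(\theta + \theta^{-4}n^{-1/2})$.
Markov's inequality completes the proof.
\halmos

The next proof passes the data through a narrow bottleneck, as in
\cite{Jacot23}, and then memorizes the labels.
The use of entrywise powers to bound the smallest eigenvalue of a kernel
matrix follows \cite{OS20}.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:low}:}
If $f_W=f^*$, then $J(x) = A_L^*$ at almost every point with empty pattern.
So \eqref{eq:dec} and \eqref{eq:Phi} give $\cost(W)\geq kL(1-\rho)^2$.

Now assume \eqref{eq:low}.
Then $n\leq k^L$, so that $\log n \leq K$.
Let $\xi_i\in\R^r$ consist of the first $r$ coordinates of $x_i$.
With probability at least $0.97$, all $|\xi_i|$ are at most some $B = O(1)$,
and we may take $B\geq1$.
Since $\E|\xi_i|^{-2}\leq1$ and the other coordinates of $x_i$ are independent
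of $\xi_i$, with probability at least $0.97$ we also have
\begin{equation}\label{eq:labels}
\sum_i|f^*(x_i)|^2/|\xi_i|^2 = O(n) .
\end{equation}
The probability that $\xi_i$ lies within distance $d$ of a given line is at
most $d^{r-1}$.
Let $\alpha = (30n^2)^{-1/(r-1)}/B$, and take a union bound over pairs with
$d = \alpha B$.
With probability at least $0.9$, then, \eqref{eq:labels} holds and the unit
vectors $\hat\xi_i = \xi_i/|\xi_i|$ satisfy
$(\hat\xi_i\cdot\hat\xi_j)^2\leq1-\alpha^2$ for all $i\neq j$.
Fix such a sample.

For unit vectors $a,b$ and $g\sim N(0,I_r)$, we have
$\E\,\sigma(g\cdot a)\sigma(g\cdot b) = \psi(a\cdot b)$, where \cite{CS09}
\[
\psi(t) = \frac{\sqrt{1-t^2} + t(\pi-\arccos t)}{2\pi}, \qquad
\psi''(t) = \frac{1}{2\pi\sqrt{1-t^2}} .
\]
Thus the Taylor coefficients of $\psi$ are nonnegative, and the coefficient of
$t^q$ is at least $cq^{-5/2}$ for even $q\geq2$.
Every entrywise power of the Gram matrix $(\hat\xi_i\cdot\hat\xi_j)$ is
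positive semidefinite.
Choose an even $q = O(\alpha^{-2})$ with $(1-\alpha^2)^{q/2}\leq1/(2n)$.
The $q$-th power then dominates $I/2$.
Hence the smallest eigenvalue $\lambda$ of
$(\psi(\hat\xi_i\cdot\hat\xi_j))$ satisfies
$1/\lambda = O(\alpha^{-5}) = O(n^{10/(r-1)})$.

By the law of large numbers, there is a matrix $G$ with $r$ columns and
$\|G\|_F^2\leq2r$ such that the matrix $Z$ with columns $\sigma(G\hat\xi_i)$
satisfies $Z^TZ\succeq(\lambda/2)I$.
Let $Y$ have columns $f^*(x_i)/|\xi_i|$.
Let $W_1$ map $x$ to $(\xi,-\xi)$, where $\xi$ consists of the first $r$
coordinates of $x$, and put
\[
W_2=\cdots=W_{L-2}=I_{2r}, \qquad W_{L-1} = [\,G \ \ {-G}\,], \qquad
W_L = YZ^+ .
\]
This network interpolates the data.
By \eqref{eq:labels} and \eqref{eq:low},
\[
\prod_\ell\|W_\ell\|_F^2 = O\big((2r)^L\,n^{1+10/(r-1)}\big) \leq (k/2)^L .
\]
After the norms of its layers are equalized, its cost is at most $kL/2$.

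For the last statement, take $r = \lceil\log k\rceil+2$, so that
$n^{10/(r-1)}\leq e^{10L}$.
If $c$ is small enough, then \eqref{eq:low} follows, and the statement is
vacuous unless $r\leq k$.
\halmos

\noindent\textbf{Proof of Corollary \ref{cor:rand}:}
The matrices $U_\ell = A^*_\ell$ are again independent and Haar distributed.
So $u_\nu = \one/k + \sqrt{1-1/k}\,\eta_\nu$, where $\eta_\nu$ is uniform on
the unit sphere of $\one^\perp$.
For neurons in different layers, $\eta_\nu\cdot\eta_\mu$ has density at most
$\sqrt k$, and exceeds $t$ in modulus with probability at most $2e^{-ckt^2}$.
Therefore, with probability at least $0.9$, all such pairs satisfy
\[
(kL)^{-4} \leq |u_\nu\cdot u_\mu| \leq 1/20 .
\]
The Gram matrix of any three of the $u_\nu$ then dominates $0.9I$.
So (A2) holds with $\tau = (kL)^{-4}$.

Let $b = 4\sqrt{\log(kL)}$, so that $u_\nu\cdot\bar x = b$ for every $\nu$.
Let $S$ be one of the patterns required in (A1), with any choice of the pairs.
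The event that $u_\nu\cdot x\in[-2,-1]$ for all $\nu\in S$ has probability at
least $ce^{-Cb^2}$.
Given these values, every other $u_\omega\cdot x$ is Gaussian, with variance
at most one and mean at least
\[
b - \tfrac{2}{19}(b+2) \geq 1 + b/2 .
\]
So all of them exceed $1$ with conditional probability at least
$1 - kLe^{-b^2/8}\geq1/2$.
On this event, an induction over the layers shows that $y_\ell - x$ is a
combination of the $u_\nu$, $\nu\in S$, with coefficients in $[0,2.1]$, and
that the pattern of $x$ is $S$.
Hence (A1) holds with $p\geq(kL)^{-C}$, and $K\leq(kL)^C$.
The remaining claims follow from Theorems \ref{thm:up}--\ref{thm:spec}.
\halmos

\section{Conclusions}\label{sec:concl}

We have shown that interpolation with weight decay can recover a deep ReLU
network exactly from finitely many samples, however wide the student is
allowed to be.
For well-conditioned teachers with nearly orthogonal layers, the number of
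samples required is $k^{(1+o(1))L}$, and a constraint on the operator norms
reduces it to a polynomial.
The results concern global minimizers, and say nothing about whether gradient
methods find them.
Exact recovery remains open for teachers whose layers are far from orthogonal,
and for teachers whose neurons are never all active at once.

\end{document}
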